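\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\operatorname{ev}}

\title{On the Limits of Shannon Inequalities and Linear Codes for Index Coding with Symmetric and Consecutive Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single unicast index coding problem with symmetric and consecutive interference (SUICP(SCI)), $K$ messages lie on a cycle. Each receiver knows the $m$ messages on either side of its own, does not know the next $D$ messages after them or the next $U$ before them, and knows the rest. Vaddi and Rajan bounded the broadcast rate from below by submodularity and from above by vector linear codes, and left its exact value open. We show that these tools cannot settle the problem, already for $D=2$ and $U=1$. For an explicit infinite family of such instances, which includes $K=12n^2-1$ and $m=3(n+1)(2n-1)/2$ for every odd $n>4840$, the broadcast rate strictly exceeds the best bound that follows from Shannon inequalities. The proof combines a polymatroid on a discrete torus with the Zhang--Yeung inequality. For $D=2$, $U=1$ and $K=4(m+1)^2$, we prove that the upper bound of Vaddi and Rajan is the optimal vector linear rate over every field. If also $m\geq 219$, Shannon inequalities close at most a fraction $220/(m+1)$ of the gap between their two bounds.
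\end{abstract}

\section{Introduction and Background}
\label{sec1}
In single unicast index coding \cite{BK}, a transmitter holds messages $x_k$, $k\in\Z_K$, of $t$ bits each, and broadcasts a function $Y$ of them. Receiver $k$ must recover $x_k$ from $Y$ and from all messages other than $x_k$ and those indexed by its interference set $I_k$. The rate of a code is its length divided by $t$, and the broadcast rate $\beta$ is the infimum of the rates of all codes. We write $\beta_{\mathbb F}$ for the infimum over vector linear codes over a field $\mathbb F$.

The SUICP(SCI) with parameters $K,D,U,m$, where $U\leq D$ and $U+D<K-2m$, has
\begin{align*}
I_k={}&\{k-m-U,\ldots,k-m-1\}\\
&\cup\{k+m+1,\ldots,k+m+D\}.
\end{align*}
The case $m=0$ is the neighboring interference problem of Maleki, Cadambe and Jafar \cite{MCJ}, studied for finite $K$ in \cite{VRa,VRb}. For general $m$, Vaddi and Rajan \cite[Theorems 1 and 2, Lemma 6]{VR} obtained
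\begin{equation}
\label{vr}
\frac{D+2m+1}{m+1}\leq\beta\leq\frac{K}{(m+1)\left\lfloor\frac{K}{D+2m+1}\right\rfloor}.
\end{equation}
Their lower bound rests on submodularity, and their upper bound on vector linear codes that work over every field. They found $\beta$ under a divisibility condition and posed the general case as an open problem.

Submodularity is enough for several cyclic problems, among them neighboring side-information \cite{MCJ} and cycles and their complements \cite{BKL}. It is not enough for every problem. Dougherty, Freiling and Zeger \cite{DFZ} showed this for network coding, using the V\'amos matroid and the inequality of Zhang and Yeung \cite{ZY}. The closest earlier work in index coding is by Sun and Jafar \cite{SJ}, who designed an example with eleven messages, and by Baber \emph{et al.} \cite{BCDRV}, who found an undirected example on ten vertices by computer, in the language of guessing games. Neither example is cyclically symmetric, and we know of no earlier one in the SUICP(SCI) family.

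\subsection{The polymatroid bound}
A polymatroid is a nondecreasing submodular set function $f$ with $f(\emptyset)=0$. We write $f(S\mid S')=f(S\cup S')-f(S')$.

\begin{definition}
A polymatroid $f$ on $\Z_K$ is \emph{admissible with message size} $t>0$ if, for every $k$,
\begin{equation}
\label{adm}
f(\{k\})\leq t,\qquad f(I_k\cup\{k\})=f(I_k)+t.
\end{equation}
The \emph{polymatroid bound} $\beta_S$ is the infimum of $f(\Z_K)/t$ over all admissible $f$.
\end{definition}

This is the linear programming bound of \cite{BKL}. For a code with independent uniform messages, the function
\begin{equation}
\label{codef}
f(S)=H(Y\mid x_{S^c})=H(Y,x_{S^c})-t|S^c|
\end{equation}
is admissible, so $\beta_S\leq\beta$. Conversely, for any admissible $f$, the values $H(x_S)=t|S|$ and $H(Y,x_S)=t|S|+f(S^c)$ satisfy all Shannon inequalities and all encoding and decoding constraints. Hence no argument from these constraints and Shannon inequalities proves more than $\beta_S$.

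\subsection{A lattice for three interferers}
Except in Notes \ref{note1} and \ref{note2}, we take $D=2$ and $U=1$. With $a=m+1$, we have $K\geq 2a+2$ and
\[
I_k=\{k-a,\;k+a,\;k+a+1\}.
\]
Define $\pi:\Z^2\to\Z_K$ by $\pi(i,j)=i-2aj$. Its kernel $\Lambda$ has index $K$ and is generated by $(K,0)$ and $\omega_0=(2a,1)$. Every unit triangle maps onto an interference set:
\begin{equation}
\label{cell}
\pi\{v,\;v+(1,0),\;v+(0,1)\}=I_{\pi(v)-a}.
\end{equation}
On $\mathbb R^2$ we use the norm $\|(i,j)\|=\max(|i|,|j|,|i+j|)$.

\subsection{Contributions}
We prove the following for $D=2$ and $U=1$.
\begin{itemize}
\item When $\Lambda$ has no short vectors, we construct an admissible polymatroid, and so bound $\beta_S$ from above (Theorem \ref{thm1}).
\item When $\Lambda$ also satisfies two explicit relations, we give a non-Shannon lower bound on $\beta$, valid for all codes (Theorem \ref{thm2}).
\item We deduce that $\beta>\beta_S$ for an explicit infinite family. On an infinite subfamily, $\beta-2$ exceeds $\beta_S-2$ by a small constant factor (Theorem \ref{thm3}). No SUICP(SCI) with fewer interferers has $\beta>\beta_S$ (Note \ref{note2}).
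\item For $K=4(m+1)^2$, we show that no linear code improves the upper bound in \eqref{vr} (Theorem \ref{thm4}). For the same $K$, Shannon inequalities raise the lower bound in \eqref{vr} by only an $O(1/m)$ fraction of the gap (Corollary \ref{cor1}).
\end{itemize}

Section \ref{sec2} constructs the polymatroid, and Section \ref{sec3} proves the lower bound. Section \ref{sec4} gives instances to which both apply. Section \ref{sec5} treats linear codes, and Section \ref{sec6} lists what remains open.

\section{An Upper Bound on the Polymatroid Bound}
\label{sec2}
Throughout this section, $g$ and $z$ are positive integers with $g\geq110z$, and we assume that
\begin{align}
\|\lambda\|&>2g &&\text{for all }\lambda\in\omega_0+2\Lambda,\label{h1}\\
\|\lambda\|&>2g-z &&\text{for all }\lambda\in\Lambda\setminus\{0\}.\label{h2}
\end{align}
We measure a set of messages by the smallest triangle that covers it, in the spirit of the triangular matroids of Ardila and Billey \cite{AB}. On the torus $\Z^2/\Lambda$ two triangles can intersect twice, and this forces some distant messages to be dependent. We let that dependence fade so slowly that its cost is quadratic in $z$. Put
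\begin{align*}
t&=g-110z^2/g, & N&=2t+1,\\
\eta&=5z/g, & g_0&=g-10z.
\end{align*}
Then $t=g-22\eta z\geq g-z$ and $\eta\leq1/22$.

Let $\xi_1,\xi_2,\xi_3$ be the linear forms $-i,\,-j,\,i+j$. They sum to zero, and $\|v\|=\sum_r\max(\xi_r(v),0)$. A \emph{triangle} is a triple $X\in\Z^3$ whose \emph{size} $|X|=X_1+X_2+X_3$ is nonnegative. We identify it with the nonempty set
\[
\{v\in\Z^2:\xi_r(v)\leq X_r,\ r=1,2,3\}.
\]
Any two of its points are at distance at most $|X|$. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Then $X\vee X'$ contains $X\cup X'$, $X\wedge X'$ is $X\cap X'$, and
\begin{equation}
\label{mod}
|X\vee X'|+|X\wedge X'|=|X|+|X'|.
\end{equation}

We say that $X$ and $X'$ \emph{meet} if $\pi(X)\cap\pi(X')\neq\emptyset$. An \emph{offset} is a vector $\lambda\in\Lambda$ with $X\cap(X'+\lambda)\neq\emptyset$. The images of these intersections make up $\pi(X)\cap\pi(X')$. Two offsets are at distance at most $|X|+|X'|$. By \eqref{h2}, there is at most one offset when $|X|+|X'|\leq2g-z$.

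The group $\Lambda/2\Lambda$ has three nonzero cosets. One is $\omega_0+2\Lambda$; call the others $\Gamma_1$ and $\Gamma_2$. For triangles $X$ and $Y$, put $w=|X|+|Y|$ and
\begin{align*}
\mu_\lambda(X,Y)&=\textstyle\sum_r\min\big(X_r+\xi_r(\lambda)/2,\;Y_r\big),\\
b_i(X,Y)&=\max\Big(0,\ \tfrac{3g}{4}+\max_{\lambda\in\Gamma_i}\mu_\lambda(X,Y)\Big),\\
G(X,Y)&=\eta\,\big(b_1(X,Y)+b_2(X,Y)\big).
\end{align*}

\begin{definition}
A \emph{cover} of a nonempty set $S\subseteq\Z_K$ is one of the following.
\begin{itemize}
\item A triangle $X$ with $S\subseteq\pi(X)$. Its cost is $\phi(|X|)$, where $\phi(s)=t+s-2\eta\max(s-g_0,0)$.
\item A pair $(X,Y)$ of triangles with $S\subseteq\pi(X)\cup\pi(Y)$. Its cost is $c(X,Y)=2t+w-G(X,Y)$.
\item The trivial cover, whose cost is $N$.
\end{itemize}
Let $f(S)$ be the least cost of a cover of $S$, and let $f(\emptyset)=0$. A cover is \emph{cheap} if its cost is less than $N$.
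\end{definition}

\begin{lemma}
\label{lem1}
The costs have the following properties.
\begin{enumerate}
\item $c(X,Y)=c(Y,X)$, and this value is unchanged when either triangle is translated by a vector of $\Lambda$.
\item For $x\in X$, $y\in Y$ and $\rho=\|y-x-\lambda/2\|$, we have $-\rho\leq\mu_\lambda(X,Y)\leq w-\rho$.
\item Enlarging $X$ and $Y$ by total size $\theta$ raises $c(X,Y)$ by at least $(1-2\eta)\theta$ and at most $\theta$.
\item A cheap triangle has size at most $g$. A cheap pair has $w<9z$ and $G<9z$, and its cost exceeds $t+g_0+w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exchanging the triangles replaces $\lambda$ by $-\lambda$, and a lattice translation changes $\lambda$ by a vector of $2\Lambda$. This gives 1).

For 2), note that $\sum_r\min(\xi_r(x+\lambda/2),\xi_r(y))=-\rho$, and that the corresponding sum of maxima is $\rho$. Replacing $\xi_r(x)$ and $\xi_r(y)$ by $X_r$ and $Y_r$ can only increase these sums, and turns them into $\mu_\lambda$ and $w-\mu_\lambda$.

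In 3), each $b_i$ rises by between $0$ and $\theta$.

For 4), we have $\phi(g+1)\geq t+g+1-22\eta z=N$. Since $\mu_\lambda\leq w/2$, we have $G\leq7.5z+w/22$. A cheap pair has $w<1+G$, so $w<9z$ and $G<9z$. Finally, $2t-9z\geq t+g_0$.
\end{proof}

\begin{lemma}
\label{lem2}
If a cheap pair $(X,Y)$ is an optimal cover of some set, then every triangle $Z$ that meets both $X$ and $Y$ has $|Z|\geq g_0$.
\end{lemma}
\begin{proof}
Translate $X$ and $Y$ by vectors of $\Lambda$ so that both intersect $Z$. Applying \eqref{mod} twice gives
\begin{equation}
\label{join}
|Z\vee X\vee Y|\leq|Z|+w-|Z\wedge X|-|Z\wedge Y|.
\end{equation}
If $|Z|<g_0$, this triangle costs less than $t+g_0+w$. By Lemma \ref{lem1}, it is then a better cover than $(X,Y)$.
\end{proof}

\begin{lemma}
\label{lem3}
The function $f$ is a polymatroid.
\end{lemma}
\begin{proof}
Every cover costs at least $t$, and a cover of a set covers its subsets, so $f$ is nondecreasing. We must show that
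\begin{equation}
\label{sub}
f(S\cup S')+f(S\cap S')\leq f(S)+f(S').
\end{equation}
This is clear if $S$ or $S'$ is empty or has value $N$. So fix cheap optimal covers of $S$ and $S'$.

Call one of these covers \emph{large} if it is a pair, or a triangle of size at least $g_0$. A large cover costs at least $t+g_0$. Since $N+t+9z\leq2(t+g_0)$, we have the following.
\begin{itemize}
\item[$(*)$] If both covers are large and one triangle of size less than $9z$ covers $S\cap S'$, then \eqref{sub} holds.
\end{itemize}

\emph{Case 1: no triangle of one cover meets a triangle of the other.} Then $S\cap S'=\emptyset$. If one cover is large, the right side of \eqref{sub} is at least $2t+g_0\geq N$. Otherwise the two triangles form a pair that covers $S\cup S'$ at cost at most $f(S)+f(S')$.

In the remaining cases some triangles of the two covers meet.

\emph{Case 2: the covers are triangles $X$ and $X'$.} The difference of two distinct offsets has norm at most $2g$. By \eqref{h1} and \eqref{h2}, it lies in $\Gamma_1\cup\Gamma_2$. Three vectors of $\Gamma_1\cup\Gamma_2$ cannot sum to zero, so there are at most two offsets. Translate $X'$ so that $0$ is one of them. If it is the only one, use $X\vee X'$ and $X\wedge X'$. Then \eqref{sub} follows from \eqref{mod} and the concavity of $\phi$.

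Now let the offsets be $0$ and $\lambda\neq0$. The triangles $C=X\wedge X'$ and $C'=X\wedge(X'+\lambda)$ together cover $S\cap S'$. We have $C_r+C'_r\leq X_r+X'_r+\min(0,\xi_r(\lambda))$, and hence
\begin{equation}
\label{loop}
|C|+|C'|\leq|X|+|X'|-\|\lambda\|.
\end{equation}
Take $x\in C$, $y\in C'$ and $v=y-x$. Both $v$ and $v-\lambda$ have norm at most $g$, so
\[
|\xi_r(v-\lambda/2)|\leq g-|\xi_r(\lambda)|/2.
\]
The largest of the numbers $|\xi_r(\lambda)|$ is $\|\lambda\|$, and the second largest is at least $\|\lambda\|/2$. The three forms sum to zero, so
\[
\|v-\lambda/2\|\leq2g-\tfrac34\|\lambda\|\leq g/2+z.
\]
Lemma \ref{lem1} now gives $G(C,C')\geq\eta(g/4-z)\geq z$. By \eqref{loop} and $\|\lambda\|\geq2g+1-z$,
\[
N+c(C,C')\leq2t+|X|+|X'|-2(g-t).
\]
For $s\leq g$ we have $\phi(s)\geq t+s-20\eta z\geq t+s-(g-t)$. This proves \eqref{sub}.

In Cases 3 and 4 all offsets are unique, and we translate the triangles of a pair to make them zero.

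\emph{Case 3: the covers are a triangle $Z$ and a pair $(X,Y)$.} Suppose that $Z$ meets only $X$. If $|Z|\geq g_0$, apply $(*)$. Otherwise use $(Z\vee X,Y)$ and $Z\wedge X$. By \eqref{mod} and Lemma \ref{lem1}, their total cost is at most $c(X,Y)+t+|Z|$, as required.

Suppose that $Z$ meets both $X$ and $Y$. Then $|Z|\geq g_0$ by Lemma \ref{lem2}. Put $\theta=w-|Z\wedge X|-|Z\wedge Y|$. By \eqref{join} and Lemma \ref{lem1},
\begin{align*}
\phi(|Z\vee X\vee Y|)&\leq\phi(|Z|)+(1-2\eta)\theta,\\
c(Z\wedge X,Z\wedge Y)&\leq c(X,Y)-(1-2\eta)\theta.
\end{align*}
Adding these gives \eqref{sub}.

\emph{Case 4: the covers are pairs $(X,Y)$ and $(X',Y')$.} By Lemma \ref{lem2}, each triangle meets at most one triangle of the other pair. If there is just one meeting, apply $(*)$. Otherwise we may assume that $X$ meets $X'$ and $Y$ meets $Y'$. Use $(X\vee X',Y\vee Y')$ and $(X\wedge X',Y\wedge Y')$. By \eqref{mod}, it suffices to show for $i=1,2$ that the sum of $b_i$ over the new pairs is at least its sum over the old pairs.

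If $b_i$ vanishes on an old pair, this holds because $b_i$ is nondecreasing. Otherwise let $\lambda,\lambda'\in\Gamma_i$ attain the maxima for the old pairs. Take $x\in X\wedge X'$ and $y\in Y\wedge Y'$. By Lemma \ref{lem1}, both $\lambda/2$ and $\lambda'/2$ are within $3g/4+9z$ of $y-x$. Thus $(\lambda-\lambda')/2\in\Lambda$ has norm at most $3g/2+18z\leq2g-z$, and so $\lambda=\lambda'$. The function $\mu_\lambda$ is a sum of minima of two coordinates, hence supermodular, and the claim follows.
\end{proof}

\begin{theorem}
\label{thm1}
Let $D=2$ and $U=1$. If positive integers $g,z$ with $g\geq110z$ satisfy \eqref{h1} and \eqref{h2}, then
\[
\beta_S\leq2+\frac{1}{g-110z^2/g}.
\]
\end{theorem}
\begin{proof}
We have $f(\{k\})\leq t$, and $f(I_k)\leq t+1$ by \eqref{cell}. We show that $I_k\cup\{k\}$ has no cheap cover. Then $f(I_k\cup\{k\})=2t+1$, subadditivity gives \eqref{adm}, and $\beta_S\leq N/t$.

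Suppose that a triangle of size at most $g$ contains points $x,y,y'$ with images $k,\,k+a,\,k-a$. The lattice vector $y'-y-(0,1)$ has norm at most $g+1$, so it is zero. Since $y-x\in(a,0)+\Lambda$, the vector $(y-x)+(y'-x)$ lies in $\omega_0+2\Lambda$. Its norm is at most $2g$, contrary to \eqref{h1}.

Suppose that $(X,Y)$ is a cheap cover, with $x\in X$ and $\pi(x)=k$. If $\pi(y)\in I_k$, then $y-x$ is within distance $1$ of $\omega_0/2+\Lambda$. Distinct points of $\frac12\Lambda$ are more than $g-z/2$ apart. So $y-x$ is more than $g-2z$ away from $0$ and from every $\lambda/2$ with $\lambda\in\Gamma_1\cup\Gamma_2$. It follows that $I_k\subseteq\pi(Y)$, so $w\geq1$, and that $G(X,Y)=0$ by Lemma \ref{lem1}. Hence $c(X,Y)\geq N$, a contradiction.
\end{proof}

\section{A Non-Shannon Lower Bound on the Broadcast Rate}
\label{sec3}
In this section we show that, for an actual code, a shortcut around the torus has a cost linear in the length it saves. Let $n$ and $q$ be integers with $1\leq n\leq q\leq2n$. Assume that
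\begin{equation}
\label{h3}
\pi(n,n)=a,\qquad(2n+q,-q)\in\Lambda,
\end{equation}
and that every nonzero vector of $\Lambda$ has norm greater than $2n$.

Fix any code, and let $f$ now be the average of \eqref{codef} over all cyclic shifts of $S$. It is admissible and shift invariant. For points of $\Z^2$ we write $f(u,v,\ldots)$ for $f(\{\pi(u),\pi(v),\ldots\})$. Let $f(\Z_K)=2t+\epsilon$. By \eqref{adm}, \eqref{cell} and \eqref{h3},
\begin{gather}
f(v)=t,\qquad f(v,\,v+(n,n))=2t,\label{ind}\\
f(v+(1,0),\,v+(0,1)\mid v)\leq\epsilon.\label{step}
\end{gather}
In particular, $f(u\mid v)\leq\epsilon$ whenever $\|u-v\|=1$. Following a path from $0$ to $(n,n)$ gives $t\leq2n\epsilon$, so $\epsilon>0$. Rescale $f$ and $t$ so that $\epsilon=1$. The rate of the code is then at least $2+1/t$, and
\[
\Delta=2n-t\geq0.
\]
The resulting bound $\beta\geq2+1/(2n)$ is an alignment chain bound \cite{MCJ,BKL}. We improve it by showing that $\Delta$ cannot be small. The first step extends \eqref{step} to triangles of size $n$.

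\begin{lemma}
\label{lem4}
Let $E(r)=f((0,r)\mid0,(r,0))$. Then $E(n)\leq4\Delta$.
\end{lemma}
\begin{proof}
For $v=(i,j)$ with $0\leq i,j\leq n$, put $d(v)=t+i+j-f(0,v)$. This is nondecreasing in $i$ and $j$, with $d(0)=0$ and $d(n,n)=\Delta$. If $0\leq u\leq v$ coordinatewise, a path through $u$ gives $f(0,u,v)\leq t+i+j$. Hence
\begin{equation}
\label{between}
f(u\mid0,v)\leq d(v)\leq\Delta.
\end{equation}
By \eqref{step}, for $i+j<n$,
\begin{align*}
&f(v+(0,1)\mid0,\,v+(1,0))\\
&\qquad\leq f(0,v)+1-f(0,\,v+(1,0))\\
&\qquad=d(v+(1,0))-d(v).
\end{align*}
The sum of the left side over $i+j=r-1$ is at least $E(r)$. The sum of the right side over a fixed $j$ telescopes to at most $\Delta$. Therefore $\sum_{r=0}^nE(r)\leq n\Delta$.

Start from $\{0,(n,0)\}$ and add the points $(r,0)$, $(r,n-r)$, $(0,n-r)$ and $(0,n)$ in this order. By \eqref{between} and shift invariance, the increments of $f$ are at most $\Delta$, $E(n-r)$, $\Delta$ and $E(r)$. Thus $E(n)\leq2\Delta+E(r)+E(n-r)$. Averaging over $r=0,\ldots,n$ proves the lemma.
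\end{proof}

The Zhang--Yeung inequality \cite{ZY} states that the joint entropies of any four finite random variables satisfy
\begin{multline}
\label{zy}
3(H_{12}+H_{13}+H_{23})+H_{14}+H_{24}\\
\geq2H_1+2H_2+H_3+H_{34}+H_{124}+4H_{123}.
\end{multline}
It was used for index coding in \cite{SJ,BCDRV}. We need the following form.

\begin{lemma}
\label{lem5}
Label four distinct messages $1,2,3,4$, and let $f_J$ be the value of $f$ on those with labels in $J$. Then
\begin{multline}
\label{dzy}
3(f_{14}+f_{24}+f_{34})+f_{13}+f_{23}\\
\geq2f_{134}+2f_{234}+f_{124}+f_{12}+f_3+4f_4.
\end{multline}
\end{lemma}
\begin{proof}
It suffices to treat the function \eqref{codef}, before averaging. Apply \eqref{zy} to the four messages, conditioned on $Y$ and all the other messages. With $Q=\{1,2,3,4\}$, the conditional entropies are $H_J=f_{Q\setminus J}-f_Q+t|J|$. Each side of \eqref{zy} then contains $22t-11f_Q$, and cancelling this leaves \eqref{dzy}.
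\end{proof}

\begin{theorem}
\label{thm2}
Let $D=2$, $U=1$ and $1\leq n\leq q\leq2n$. If \eqref{h3} holds and every nonzero vector of $\Lambda$ has norm greater than $2n$, then
\[
\beta\geq2+\frac{1}{2n-(2n-q)/22}.
\]
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem5} to the images of
\[
p_1=(0,0),\ \ p_2=(n,n),\ \ p_3=(-n,n),\ \ p_4=(0,n).
\]
They are distinct, since the points are at distance at most $2n$ from one another.

Paths of length $n$ give $f_{14},f_{24},f_{34}\leq t+n$. By \eqref{h3}, $p_2-p_3=(2n,0)$ is congruent to $(-q,q)$ modulo $\Lambda$. The point $(-q,q)$ is $q-n$ steps from $p_3-p_1$, so
\[
f_{23}\leq f_{13}+q-n.
\]
The left side of \eqref{dzy} is therefore at most $2f_{13}+9t+8n+q$.

By \eqref{ind}, $f_{124}\geq f_{12}=2t$ and $f_3=f_4=t$. The point $u=(0,2n)$ has $f(p_3,u)=2t$ and $f(u\mid p_4,p_2)=E(n)$. By Lemma \ref{lem4},
\[
f_{234}\geq2t-4\Delta.
\]
The point $u'=(-n,0)$ has $f(u',p_4)=2t$ and $f(u',p_1,p_3)\leq t+n+E(n)$. Hence
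\[
f_{134}-f_{13}\geq f(p_4\mid u',p_1,p_3)\geq t-n-4\Delta.
\]
So the right side of \eqref{dzy} is at least $2f_{13}+15t-2n-16\Delta$.

We obtain $6t\leq10n+q+16\Delta$. Substituting $t=2n-\Delta$ gives $22\Delta\geq2n-q$, which is the claim.
\end{proof}

\section{Instances That Need Non-Shannon Inequalities}
\label{sec4}
We now choose $K$ and $m$ so that both theorems apply. For integers $h\geq56$ and $z\geq2$, let
\begin{equation}
\label{fam}
\begin{aligned}
n&=hz-1,\qquad q=2n+1-z,\\
K&=2nq+(2n+1)(2n+q),\\
m&=hq+(4h-1)n-1.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm3}
The SUICP(SCI) with $D=2$, $U=1$ and parameters \eqref{fam} satisfies
\[
\beta_S\leq2+\frac{1}{2n-\frac{55z^2}{n}},\qquad
\beta\geq2+\frac{1}{2n-\frac{z-1}{22}}.
\]
In particular, $\beta>\beta_S$ whenever $n(z-1)>1210z^2$. For $h=5000$ and every $z\geq2$,
\[
\beta-2\geq(1+10^{-6})(\beta_S-2).
\]
\end{theorem}
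\begin{proof}
Put $\omega=(2n,2n+1)$ and $\lambda=(2n+q,-q)$. Direct calculation gives
\[
(2h-1)\omega+2h\lambda=\omega_0,\qquad q\omega+(2n+1)\lambda=(K,0).
\]
Since $q>2h-1$ and $2n+1>2h$, the first coordinates show that $K\geq2a+2$. The lattice generated by $\omega$ and $\lambda$ contains $\Lambda$ and has index $K$, so it equals $\Lambda$. Also $\omega_0\in\omega+2\Lambda$, and
\[
(a,0)-(n,n)=\tfrac12(\omega_0-\omega)\in\Lambda.
\]
This proves \eqref{h3}.

Consider a nonzero vector $(i,j)=r\omega+s\lambda$ of $\Lambda$. Up to sign, one of the following holds.
\begin{itemize}
\item $r=0$. Then $|i|\geq2n+q=4n+1-z$.
\item $r\geq1$ and $s\geq0$. Then $i+j\geq4n+1$.
\item $r\geq1$ and $s=-1$. Then $j\geq2n+1+q=4n+2-z$.
\item $r\geq1$ and $s\leq-2$. Then $j\geq2n+1+2q\geq4n+1$.
\end{itemize}
Vectors of $\omega_0+2\Lambda$ have $r$ odd and $s$ even. So \eqref{h1} and \eqref{h2} hold with $g=2n\geq110z$. Theorems \ref{thm1} and \ref{thm2} give the two bounds.

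For $h=5000$ we have $55z^2/n<z/90$, $(z-1)/22\geq z/44$ and $2n<10^4z$. The two denominators therefore differ by more than $z/90$, and their ratio exceeds $1+10^{-6}$.
\end{proof}

\begin{example}
\label{ex1}
Taking $z=2$ gives, for every odd $n\geq111$,
\[
K=12n^2-1,\qquad m=\tfrac32(n+1)(2n-1).
\]
Here $\beta>\beta_S$ for $n>4840$. More precisely,
\[
\beta_S=2+\frac1{2n}+O(n^{-3}),\qquad
\beta\geq2+\frac1{2n}+\frac{1}{88n^2}.
\]
The gain over the alignment chain bound thus exceeds every gain available from Shannon inequalities by an unbounded factor. The lower bound in \eqref{vr} is only about $2+1/(3n^2)$.
\end{example}

\begin{note}
\label{note1}
The examples extend to $U=1$ and every $D\geq2$. Suppose that a map $\psi$ between two instances satisfies $\psi(I_k)\subseteq I_{\psi(k)}$. Then codes pull back along $\psi$, by adding the messages in each fibre, and so do admissible polymatroids. The maps $k\mapsto ck$ and $k\mapsto\lfloor k/c\rfloor$ therefore show that the instances $(K,2,1,a-1)$ and $(cK,c+1,1,ca-1)$ have the same $\beta$, $\beta_S$ and $\beta_{\mathbb F}$.
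\end{note}

\begin{note}
\label{note2}
With one or two interferers, a SUICP(SCI) has $\beta=\beta_S$. If $U=D=1$, the interference graph is a union of cycles of equal length. As in Note \ref{note1}, this reduces to one cycle, which is settled in \cite{BKL}.

If $U=0$, take a shift invariant admissible $f$. The function $R(j)=f(\{0,\ldots,j\})$ is concave, and $R(j+a)\geq R(j)+t$ for $j<D$. Hence $R(D-1)\geq t+(D-1)t/a$ and $\beta_S\geq(D+2m+1)/a$. For a matching code, split $x_k$ into parts $x_{k,0},\ldots,x_{k,m}$ and form the extended symbols $y_k=\sum_ix_{k-i,i}$ of \cite{VR}. Each receiver lacks $D+2m+1$ of them, so that many MDS parities suffice.
\end{note}

\section{Linear Capacity of Some SUICP(SCI)}
\label{sec5}
In this section $K=4a^2$. Then $\lfloor K/(2a+1)\rfloor=2a-1$, and \eqref{vr} reads
\begin{equation}
\label{vr2}
2+\frac1a\leq\beta\leq2+\frac{1}{a-1/2}.
\end{equation}
We show that linear codes cannot improve the upper bound. We use the classical passage from matrix pencils to vector bundles on the projective line \cite{MH}, which we recall first.

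Let $T$ be an invertible operator on a finite-dimensional space $W$ over an algebraically closed field. Let $V$ be a subspace that contains no eigenvector of $T$. Every nonzero linear combination of the two maps $1,T:V\to V+TV$ is injective. Kronecker's normal form \cite[Ch.~XII]{Gan} then gives vectors $w_1,\ldots,w_\delta$ and integers $\ell_i\geq1$ such that the $T^jw_i$ with $0\leq j<\ell_i$ form a basis of $V$, and those with $0\leq j\leq\ell_i$ form a basis of $V+TV$.

The \emph{bundle of $V$} is $\mathcal E=\bigoplus_i\mathcal O(\ell_i-1)$ on $\mathbb P^1$. Its sections over the affine line are vectors $p=(p_i(x))$ of polynomials, and we put $\ev(p)=\sum_ip_i(T)w_i$. The global sections of $\mathcal E(j)$ are the vectors with $\deg p_i\leq\ell_i-1+j$. From the two bases we see that, for $j\geq0$,
\begin{align}
\ev H^0(\mathcal E(j))&=V+TV+\cdots+T^jV,\label{pos}\\
\ev H^0(\mathcal E(-j))&=\{v:v,Tv,\ldots,T^jv\in V\}.\label{neg}
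\end{align}
Moreover $\ev$ is injective on $H^0(\mathcal E(1))$. The Euler characteristic $\chi=h^0-h^1$ is additive on exact sequences, and $\chi(\mathcal F(j))=\chi(\mathcal F)+j\operatorname{rk}\mathcal F$ for every coherent sheaf $\mathcal F$. In particular $\chi(\mathcal E(j))=\dim V+j\delta$. A quotient of $\mathcal E$ has $h^1=0$, and hence $\chi\geq0$.

\begin{lemma}
\label{lem6}
Let $T^{4a^2}=1$, let $V\subseteq W$ have dimension $t$, and let $V'=V+TV+T^{-2a}V$ have dimension $t+\epsilon$. If $V\cap T^aV'=0$, then $2t\leq(2a-1)\epsilon$.
\end{lemma}
\begin{proof}
Factor out the largest $T$-invariant subspace of $V'$. This preserves $t$ and the hypothesis, and does not increase $\epsilon$. So we may assume that $V'$, and hence $V$, contains no eigenvector. Let $\mathcal E$ and $\mathcal E'$ be the bundles of $V$ and $V'$, and let $\delta$ be the rank of $\mathcal E$. Since $V\cap T^aV=0$, we have $\ell_i\leq a$ for all $i$, and so
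\begin{equation}
\label{van}
H^0(\mathcal E(-a))=0.
\end{equation}

Apply \eqref{neg} for $V'$ to the vectors $w_i$ and $T^{-2a}w_i$. This gives maps $\iota:\mathcal E(1)\to\mathcal E'$ and $\Phi:\mathcal E\to\mathcal E'$ with $\ev\circ\iota=\ev$ and $\ev\circ\Phi=T^{-2a}\circ\ev$. The kernel of $\iota$ has no nonzero global section. Consider
\begin{align*}
\Psi:\bigoplus_{j=1-a}^{a}\mathcal E(j)&\longrightarrow\bigoplus_{j=1-a}^{a-1}\mathcal E'(j),\\
(s_j)&\longmapsto(\iota s_{j+1}-\Phi s_j).
\end{align*}
Let $\mathcal K$ and $\mathcal C$ be its kernel and cokernel, and let $\mathcal K_0\subseteq\mathcal K$ be defined by $s_{1-a}=s_a=0$.

We first show that $\chi(\mathcal C)\geq0$. Let $\mathcal B_i$ consist of the $i$th components of those $\Psi s$ whose components below $i$ vanish. Then $\mathcal C$ has a filtration with quotients $\mathcal G_i=\mathcal E'(i)/\mathcal B_i$, for $|i|\leq a-1$. As $\mathcal G_i(-i)$ is a quotient of $\mathcal E'$, we have $\chi(\mathcal G_i)\geq i\operatorname{rk}\mathcal G_i$. Over the function field all twists are identified, and the shift
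\begin{equation}
\label{shift}
(s_{1-a},\ldots,s_a)\longmapsto(s_{2-a},\ldots,s_a,0)
\end{equation}
shows that $\mathcal B_{i+1}\subseteq\mathcal B_i$ there. So $\operatorname{rk}\mathcal G_i$ is nondecreasing in $i$. Pairing $i$ with $-i$ gives $\chi(\mathcal C)\geq0$.

Next we show that $\chi(\mathcal K_0)\leq0$. For $2-a\leq i\leq a-1$, let $\mathcal N_i$ consist of the $i$th components of those $s\in\mathcal K_0$ whose components below $i$ vanish. These are the quotients of a filtration of $\mathcal K_0$. The sheaf $\mathcal N_i(1-i)$ lies in $\ker\iota$, so it has $h^0=0$, and $\chi(\mathcal N_i)\leq(i-1)\operatorname{rk}\mathcal N_i$. By \eqref{shift}, $\operatorname{rk}\mathcal N_i$ is nonincreasing in $i$. Since $i-1$ runs from $1-a$ to $a-2$, we get $\chi(\mathcal K_0)\leq0$.

The image $\mathcal R\cong\mathcal K/\mathcal K_0$ of $\mathcal K$ in $\mathcal E(1-a)\oplus\mathcal E(a)$ therefore satisfies
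\begin{align}
h^0(\mathcal R)\geq\chi(\mathcal R)&\geq2at+a\delta-(2a-1)(t+\epsilon)\nonumber\\
&=t+a\delta-(2a-1)\epsilon.\label{many}
\end{align}
A global section $(s,s')$ of $\mathcal R$ lifts to $\mathcal K$ over the affine line. Hence
\[
\ev(s')=T^{-2a(2a-1)}\ev(s)=T^{2a}\ev(s),
\]
and $x^{2a}s-s'$ lies in the kernel of $\ev$ on $H^0(\mathcal E(a+1))$. If $x^{2a}s=s'$, then $s\in H^0(\mathcal E(-a))$, so $s=s'=0$ by \eqref{van}. Thus $H^0(\mathcal R)$ embeds in that kernel. By \eqref{pos}, the image of $H^0(\mathcal E(a+1))$ contains $V\oplus T^a(V+TV)$, of dimension $2t+\delta$. So
\[
h^0(\mathcal R)\leq t+(a+1)\delta-(2t+\delta)=a\delta-t.
\]
Comparing this with \eqref{many} proves the lemma.
\end{proof}

\begin{theorem}
\label{thm4}
Let $D=2$, $U=1$ and $K=4(m+1)^2$. For every $m\geq0$ and every field $\mathbb F$,
\[
\beta_{\mathbb F}=2+\frac{2}{2m+1}.
\]
\end{theorem}
\begin{proof}
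The codes of \cite{VR} achieve this rate, which is the upper bound in \eqref{vr2}. For the converse we may extend $\mathbb F$ to its algebraic closure. A linear code of length $L$ assigns subspaces $V_k\subseteq\mathbb F^L$ of equal dimension to the messages, with
\[
V_k\cap(V_{k-a}+V_{k+a}+V_{k+a+1})=0.
\]
Let $W=\bigoplus_{k\in\Z_K}\mathbb F^L$ and $V=\bigoplus_kV_k$, and let $(Ty)_k=y_{k+1}$. These satisfy the hypotheses of Lemma \ref{lem6}. The rate of the code is
\[
\frac{\dim W}{\dim V}\geq\frac{2t+\epsilon}{t}\geq2+\frac{2}{2a-1}.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor1}
Let $D=2$, $U=1$, $K=4(m+1)^2$ and $m\geq219$. Let $\beta_-$ and $\beta_+$ be the lower and upper bounds in \eqref{vr}. Then $\beta_{\mathbb F}=\beta_+$ for every field $\mathbb F$, while
\[
\beta_S-\beta_-\leq\frac{220}{m+1}\,(\beta_+-\beta_-).
\]
\end{corollary}
\begin{proof}
The lattice $\Lambda$ has the basis $\omega_0$ and $\lambda=(2a,1-2a)$. In the four cases in the proof of Theorem \ref{thm3}, the norm of $r\omega_0+s\lambda$ is at least $2a$, $2a+1$, $2a$ and $4a-1$, respectively. So Theorem \ref{thm1} applies with $g=a$ and $z=1$, and $\beta_S\leq2+1/(a-110/a)$. Since $110/a\leq1/2$, the claim follows from \eqref{vr2}.
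\end{proof}

\section{Conclusion}
\label{sec6}
The broadcast rate of SUICP(SCI) cannot be determined from Shannon inequalities, even with three interferers per receiver. With three interferers and $K=4(m+1)^2$, the upper bound of \cite{VR} is the best possible for linear codes. As $m$ grows, Shannon inequalities remove only a vanishing fraction of the gap below it.

We have not determined $\beta$ for either family, and we have not optimized the constants, so our separating instances are large. It remains open whether nonlinear codes help when $K=4(m+1)^2$, and whether $\beta>\beta_S$ can occur with $U=D$.

\end{document}
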